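# Private Shotgun DNA Sequencing: The Cost of Individual Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholami, Maddah-Ali and Motahari hide $M$ genomes from a sequencer by pooling them with $M$ genomes known to a trusted data collector. We ask how many known individuals are needed if the goal is to hide each person's genome separately. We keep their model of independent SNPs, uniform known alleles and constant coverage depths, and we measure leakage against the error-free allele count.

At allele frequency $1/2$, the number needed is bounded in $M$: with $K$ known individuals, every member of an arbitrarily large pool can be held to $O(K^7 2^{-K})$ bits of leakage per SNP. Up to the polynomial factor, this is the optimum for a single person. The average member can do quadratically better. When the unknown individuals have power-of-two depths, the least average leakage tends to exactly $\frac{2^{K-1}}{2^K+1}\left(1-h(\frac12+2^{-K})\right)$ as $M\to\infty$, where $h$ is the binary entropy. No other depths that allow exact reconstruction improve this limit by more than a factor $9/4$.

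At other frequencies, and for small fixed leakage and error probability, the number needed grows as $\sqrt M$ if all SNPs share one frequency, and linearly otherwise. We determine both coefficients as the leakage tends to zero.

## I. Introduction

A laboratory that sequences a genome also learns it. Gholami, Maddah-Ali and Motahari [1], [2] proposed to prevent this before the sample leaves its owner. The DNA of $M$ *unknown* individuals is mixed with that of $K$ *known* individuals, whose sequences are held by a trusted data collector. At each single nucleotide polymorphism (SNP), the sequencer sees only a weighted sum of alleles. The collector removes the known terms and decodes the rest. The structured scheme of [2] takes $K=M$ and gives the $m$th individual of each kind a coverage depth proportional to $2^m$. It leaks at most one bit per SNP in total.

This guarantee concerns the pool, and it does not protect every member. At allele frequency $1/2$, the allele of the person with the largest depth is determined by the sum with probability above $1/4$, however large $M$ is. The guarantee is also expensive. With exact reconstruction, $K$ known individuals can hide at most $K$ bits per SNP, so their number must be proportional to $M$.

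Mazooji, Dong and Shomorony [3] studied the opposite case, $M=1$, and optimized the mixing proportions. At frequency $1/2$ they showed that the least leakage is $2^{-K}$. Running their scheme separately for each person gives everyone leakage $\beta$ at the cost of about $M\log(1/\beta)$ known individuals.

In this paper, we ask whether the same few known individuals can protect everybody. We require that the sum reveal little about each individual, taken one at a time. For small fixed leakage $\beta$ and fixed error probability $\epsilon\in(0,1/2)$, the number of known individuals needed in the model of Section II has three possible orders of growth.

| Minor allele frequencies | Known individuals needed |
|---|---|
| All equal to $1/2$ | Bounded in $M$, with supremum $(1+o(1))\log(1/\beta)$ |
| All equal to $p<1/2$ | $\sqrt{MV}\,\big(Q^{-1}(\epsilon)+Q^{-1}(\beta)+o(1)\big)$ |
| Smallest $p_-$, largest $p_+>p_-$ | $M\big(h(p_+)-h(p_-)+o(1)\big)$ |

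Here $V=p(1-p)\log^2\frac{1-p}{p}$, and $Q$ is the standard normal tail function. The $o(1)$ terms vanish as $\beta\to0$, after $M\to\infty$ in the last two rows. In the first case we also determine the limiting average leakage, exactly for the power-of-two depths of [2] and within a constant factor for all depths. Its order is $4^{-K}$.

The mechanism is that the unknown individuals hide one another. This idea underlies weakly secure network coding [4], secure multiplex coding [5] and symbol secrecy [6]. For uniform bits over the binary field our question would be trivial, since one key bit added to every symbol hides each symbol perfectly. A pool adds over the integers, however, and the carries make this impossible. The effect of adding one fixed integer on binary digits has been studied in [7], [8]. Here we must optimize over random subset sums of $K$ integers.

Section II states the problem. Section III treats frequency $1/2$, and Section IV treats general frequencies. Section V concludes with open questions.

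## II. Problem Setting

We use the constant-depth model of [2]. There are $N$ SNP positions. At position $n$, unknown individual $m\in[0:M-1]$ has allele $X_{m,n}\sim\mathrm{Ber}(p_n)$, where $1$ denotes the minor allele and $0<p_n\le1/2$. Known individual $k\in[0:K-1]$ has a uniform allele $Y_{k,n}\in\{0,1\}$. All these variables are independent. We write $\mathbf x_n$ and $\mathbf y_n$ for the two vectors of alleles at position $n$. Logarithms are binary.

A *scheme* is a public choice of nonnegative integer weights $a_m$ and $b_k$. The coverage depths are $\alpha_0a_m$ and $\alpha_0b_k$ at every position, where $\alpha_0\in\mathbb N$. Each fragment covers one SNP, can be mapped to its position, and carries no label of its owner. Its allele is misread with probability $\eta<1/2$, independently of the other fragments. The law of the reads $\mathcal R$ therefore depends on the genomes only through

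$$Z_n=\sum_{m=0}^{M-1}a_mX_{m,n}+\sum_{k=0}^{K-1}b_kY_{k,n}.$$

Conversely, deep sequencing reveals $Z_n$. Put $D=\sum a_m+\sum b_k$. The number of ones among the $\alpha_0D$ reads at position $n$ has conditional mean $\alpha_0((1-2\eta)Z_n+\eta D)$. By Hoeffding's inequality, rounding recovers $Z_n$ except with probability at most $2\exp(-\alpha_0(1-2\eta)^2/(2D))$.

We therefore state both requirements in terms of $Z_n$. As in [3] and in the privacy proof of [2], privacy may not rely on the sequencer's reading errors. Our lower bounds refer to this formulation.

- *Reconstruction Condition:* For every $n$, there is a function $\hat{\mathbf x}_n$ of $(Z_n,\mathbf y_n)$ such that
$$\mathbb P(\hat{\mathbf x}_n\ne\mathbf x_n)\le\epsilon.\tag{1}$$

- *Individual Privacy Condition:* For every $m$ and $n$,
$$I(X_{m,n};Z_n)\le\beta.\tag{2}$$

Throughout, $0\le\epsilon<1/2$ and $0<\beta<1/2$. By independence of the positions, (2) gives $I(X_{m,1},\dots,X_{m,N};\mathcal R)\le N\beta$ for every individual. Let $K^*(M,\epsilon,\beta)$ be the least $K$ for which some scheme satisfies (1) and (2).

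We call a scheme *layered* if $a_m=2^ma_0$ with $a_0>0$. Its weights $b_k$ are arbitrary. Every layered scheme satisfies (1) with $\epsilon=0$.

The scheme of [2] is the layered scheme with $K=M$ and $a_m=b_m=2^m$. When $p_n=1/2$, the event $Z_n<2^{M-1}$ has probability above $1/8$ and forces $X_{M-1,n}=0$. Its mirror image forces $X_{M-1,n}=1$. Hence that scheme violates (2) whenever $\beta\le1/4$.

## III. Structured Schemes with Uniform Alleles

In this section $p_n=1/2$ for all $n$, and we drop the position index. Write

$$\ell_m=I(X_m;Z),\qquad \bar\ell=\frac1M\sum_{m=0}^{M-1}\ell_m.$$

We state the results first. Subsection III-A describes the sequencer's observation, Subsections III-B to III-D contain the proofs, and Subsection III-E discusses them.

The first theorem concerns the worst-protected individual.

**Theorem 1.** *Let all allele frequencies be $1/2$. There is an absolute constant $C$ such that, for all $M,K\ge1$, some layered scheme has*

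$$\max_m\ell_m\le CK^72^{-K}.$$

*Every layered scheme has $\max_m\ell_m\ge2^{-K}$. Consequently, as $\beta\to0$,*

$$\log\frac1\beta\le\sup_MK^*(M,\epsilon,\beta)\le\log\frac1\beta+7\log\log\frac1\beta+O(1).$$

The second theorem gives the exact limit for the average individual.

**Theorem 2.** *Let all allele frequencies be $1/2$, and fix $K\ge1$. As $M\to\infty$, the infimum of $\bar\ell$ over layered schemes tends to*

$$\lambda_K=\frac{2^{K-1}}{2^K+1}\left(1-h\Big(\frac12+2^{-K}\Big)\right).$$

*Moreover, $\lambda_K\le4^{-K}/\ln2$.*

The third theorem shows that leaving the layered class gains at most a constant factor.

**Theorem 3.** *Let all allele frequencies be $1/2$, and fix $K\ge1$. Every sequence of schemes satisfying (1), layered or not, has*

$$\liminf_{M\to\infty}\bar\ell\ge\frac49(1-\epsilon)^2\,\frac{4^{-K}}{\ln2}.$$

Thus, to first order, the number of known individuals that one person needs is enough for any number of people. About half as many are necessary and sufficient for the average member of a large pool.

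**Example 1.** The following table compares the leakage of a person sequenced alone [3] with the limit in Theorem 2.

| $K$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Alone, $2^{-K}$ | 0.5 | 0.25 | 0.125 | 0.0625 |
| Average in a large pool, $\lambda_K$ | 0.333 | 0.0755 | 0.0203 | 0.0053 |

### A. Mathematical Model in the Sequencer

For $|x|\le1$, define

$$\varphi(x)=1-h\Big(\frac{1+x}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

Then $\ell_m=\mathbb E\,\varphi\big(\mathbb E[(-1)^{X_m}\mid Z]\big)$. The series shows that $\varphi(x)/x^2$ increases with $|x|$. Together with $\varphi(1)=1$ and $2\ln2-1<1/2$, it also gives

$$\frac{x^2}{2\ln2}\le\varphi(x)\le\min\left\{x^2,\ \frac{x^2}{2\ln2}\Big(1+\frac{|x|}2\Big)\right\}.\tag{3}$$

Consider a layered scheme, and divide all weights by $a_0$. Now $a_m=2^m$, and the $b_k$ are rational. Let $s$ be the function of period one that equals $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. Put $L=2^K$ and

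$$F_m(t)=\sum_{y\in\{0,1\}^K}s\Big(t-\frac{b\cdot y}{2^{m+1}}\Big).$$

This is the imbalance of the $L$ points $b\cdot y/2^{m+1}$ between two halves of the circle $\mathbb R/\mathbb Z$.

**Lemma 1.** *In a layered scheme, $\ell_m\ge\int_0^1\varphi(F_m(t)/L)\,dt$. If the normalized weights $b_k$ are integers, then also*

$$\ell_m\le\int_0^1\varphi(F_m(t)/L)\,dt+2^{-M}\sum_kb_k.$$

*Proof.* Let $S=\sum2^mX_m$, and let $U$ be an independent uniform variable on $[0,1)$. Then $S+U$ is uniform on $[0,2^M)$, and $(-1)^{X_m}=s((S+U)/2^{m+1})$. The variable $\Theta=(Z+U)/2^{m+1}\bmod1$ is therefore uniform and independent of $\mathbf y$, and

$$\mathbb E[(-1)^{X_m}\mid\Theta=t]=F_m(t)/L.$$

Data processing gives the lower bound.

Now let the weights be integers. An integer $z$ with $\sum b_k\le z<2^M$ is consistent with all $L$ values of $\mathbf y$. It has probability $2^{-M}$, and the conditional mean of $(-1)^{X_m}$ given $Z=z$ is $F_m(z/2^{m+1})/L$. Since $F_m$ is constant on $[z/2^{m+1},(z+1)/2^{m+1})$, these values of $z$ contribute at most the integral. The remaining values have total probability at most $2^{-M}\sum b_k$. ∎

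**Example 2.** Take the scheme of [2], but reuse $k$ known individuals cyclically through the layers:

$$b_i=\sum_{m<M,\ m\equiv i\ (\mathrm{mod}\ k)}2^m,\qquad 0\le i<k.$$

Add $g$ further known individuals with weights $2^M,\dots,2^{M+g-1}$. To the sequencer these look like $g$ more layers, so Lemma 1 applies with $(M+g,k)$ in place of $(M,K)$.

For $m<M$, the point $b\cdot y/2^{m+1}\bmod1$ has binary expansion $0.y_my_{m-1}\cdots y_0$, with indices read modulo $k$. If $m\ge k-1$, exactly one point lies in each dyadic arc of length $2^{-k}$, so $|F_m|\le2$. If $m<k-1$, flipping $y_m$ moves the point by $1/2$, so $F_m=0$. Hence

$$\ell_m\le4^{1-k}+2^{-g}\qquad\text{for all }M\text{ and all }m<M.$$

With $k=6$ and $g=7$, thirteen known individuals keep every leakage below $0.01$ bits in a pool of any size. One person alone needs seven.

### B. Proof of Theorem 1

Optimizing Example 2 gives leakage of order $2^{-2K/3}$. To do better, we need balance even when the observation excludes many values of $\mathbf y$. Let $k\ge1$ and $T=2^k$, and define

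$$\Delta(\theta)=\max_{1\le r\le T}\ \sup_t\Big|\sum_{j=0}^{r-1}s(t-j\theta)\Big|.$$

The next lemma controls $\Delta$ in infinitely many layers at once. Its first step is a standard exponential-sum estimate for discrepancy [9]. Periodicity of the digits then reduces the layers to $O(k)$ cases.

**Lemma 2.** *There are binary digits $\omega_0=1,\omega_1,\omega_2,\dots$ such that $\theta_d=2^{-d}\sum_{i<d}\omega_i2^i$ satisfies $\Delta(\theta_d)\le81k^3$ for every $d\ge1$.*

*Proof.* First let $u$ be a uniform odd residue modulo $2^d$. For each $t$, the function $i\mapsto s(t-i/2^d)$ on $\mathbb Z/2^d\mathbb Z$ is a shifted square wave. Its Fourier coefficient at $\nu$ vanishes for even $\nu$ and has modulus $2^{1-d}/|\sin(\pi\nu/2^d)|$ for odd $\nu$. Summing geometric progressions gives

$$\Delta(u/2^d)\le\sum_{\nu\text{ odd}}\frac{2^{1-d}}{|\sin(\pi\nu/2^d)|\,|\sin(\pi\nu u/2^d)|}.$$

Let $\Lambda_d$ be the average of $1/|\sin(\pi\nu/2^d)|$ over odd residues. Then $\Lambda_1=1$. For $d\ge2$, the bound $\sin\pi x\ge2x$ on $[0,1/2]$ gives

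$$\Lambda_d\le2\sum_{0<\nu<2^{d-1},\ \nu\text{ odd}}\frac1\nu\le d.$$

Since each $\nu u$ is a uniform odd residue,

$$\mathbb E\,\Delta(u/2^d)\le\Lambda_d^2\le d^2.\tag{4}$$

Next put $P=3k$, and let $\Delta^*(\theta)$ be the supremum of $\Delta(\theta')$ over $|\theta'-\theta|\le2^{-P}$. Take $\theta=u/2^P$, with $u$ a uniform odd residue modulo $2^P$. Call $\theta$ *separated* if, for $0<j<T$, the distance from $j\theta$ to $\mathbb Z$ exceeds $2T2^{-P}$.

If $\theta$ is separated, at most one of the points $t-j\theta$, $0\le j<T$, lies within $T2^{-P}$ of each of the two jumps of $s$. Hence $\Delta^*(\theta)\le\Delta(\theta)+4$.

If $j$ is an odd multiple of $2^v$, then $ju$ is uniform over the $2^{P-v-1}$ odd multiples of $2^v$ modulo $2^P$. At most $2T/2^v$ of these lie within $2T$ of zero. Thus $\theta$ fails to be separated with probability at most $4T^22^{-P}=4/T$. Since $\Delta^*\le T$ always,

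$$\mathbb E\,\Delta^*(u/2^P)\le P^2+8.\tag{5}$$

Finally, choose $\omega_1,\dots,\omega_P$ independently and uniformly, and set $\omega_{i+P}=\omega_i$ for $i\ge1$. For $d\le P$, (4) applies to $\theta_d$. For $d>P$, the number $\theta_d$ is within $2^{-P}$ of

$$\theta_d'=(0.\omega_{d-1}\cdots\omega_{d-P+1}1)_2.$$

Bound (5) applies to $\theta'_d$, which depends on $d$ only through $d\bmod P$. Therefore

$$\mathbb E\sup_d\Delta(\theta_d)\le\sum_{d\le P}d^2+P(P^2+8)\le3P^3=81k^3.$$

Some choice of digits attains this bound. ∎

*Proof of Theorem 1.* For the upper bound we may assume $K\ge2$. Let $k=\lfloor K/2\rfloor$, and put $B=2^M+\sum_{i<M}\omega_i2^i$, so that $2^M<B<2^{M+1}$. Take $a_m=2^m$. Give $2k$ known individuals the weights

$$2^{M+i}\quad\text{and}\quad2^iB,\qquad0\le i<k,$$

and give weight zero to the remaining one, if any. Then $Z=S'+BJ$, where $S'$ and $J$ are independent and uniform on $[0:T2^M-1]$ and $[0:T-1]$. The allele $X_m$ is digit $m$ of $S'$.

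Given $Z=z$, the variable $J$ is uniform on the interval

$$\{j\in[0:T-1]:0\le z-Bj<T2^M\}.$$

Let $r(z)$ be its size. Since $B/2^{m+1}\equiv\theta_{m+1}\pmod1$, Lemma 2 gives

$$\big|\mathbb E[(-1)^{X_m}\mid Z=z]\big|\le81k^3/r(z).$$

Also $\mathbb P(Z=z)=r(z)/(T^22^M)$. By (3),

$$\ell_m\le\frac{(81k^3)^2}{T^22^M}\sum_{z:\,r(z)>0}\frac1{r(z)}.$$

Suppose that $0\le z<BT$, and put $i=\lfloor z/B\rfloor$. Every nonnegative integer $j$ with $i-T/2<j\le i$ satisfies $0\le z-Bj<BT/2<T2^M$. Hence $r(z)\ge\min\{i+1,T/2\}\ge(i+1)/2$. The law of $Z$ is symmetric about a point below $BT$, so

$$\sum_{z:\,r(z)>0}\frac1{r(z)}\le2B\sum_{i=0}^{T-1}\frac2{i+1}\le2^{M+3}(k+1).$$

Thus $\ell_m\le8\cdot81^2k^6(k+1)4^{-k}\le CK^72^{-K}$.

For the lower bound we use the extreme-value argument of [3]. In a layered scheme, $a_{M-1}>\sum_{m<M-1}a_m$. So $Z$ determines $X_{M-1}$ whenever $X_{M-1},Y_0,\dots,Y_{K-1}$ are all equal. This event has probability $2^{-K}$, and therefore $\ell_{M-1}\ge2^{-K}$.

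The upper bound on $\sup_MK^*$ follows by solving $CK^72^{-K}\le\beta$. The lower bound follows from $M=1$, where (1) forces $a_0>0$ and the scheme is layered. ∎

### C. Proof of Theorem 2

Put $q=L+1$, so that $\lambda_K=\frac{L}{2q}\varphi(2/L)$. The inequality $\lambda_K\le4^{-K}/\ln2$ follows from (3) with $x=2/L$.

*Achievability.* Let $g=\lceil\sqrt M\rceil$, and choose

$$a_m=2^m,\qquad b_k=2^k\lfloor2^{M-g}/q\rfloor.$$

Then $\sum b_k<2^{M-g}$. Fix $m$ with $g\le m<M-g$, and put $u=2^{M-g-m-1}$. The points $b\cdot y/2^{m+1}$ lie within $L2^{-g-1}$ of the respective points $ju/q$, $0\le j<L$. Outside a set of measure at most $L^22^{-g}$, the function $F_m$ therefore equals

$$F^*(t)=\sum_{j=0}^{L-1}s(t-ju/q).$$

Since $q$ is odd, the Fourier series $s(t)=\frac4\pi\sum_{\nu\ge1\text{ odd}}\frac{\sin2\pi\nu t}{\nu}$ gives, almost everywhere,

$$\sum_{j=0}^{q-1}s(t-j/q)=s(qt).\tag{6}$$

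As $u$ is coprime to $q$, it follows that $F^*(t)=s(qt)-s(t+u/q)$.

Multiply (6) by $s(qt)$ and integrate. The $q$ integrals on the left are equal, so each is $1/q$. Hence $|F^*|=2$ on a set of measure $(1-1/q)/2=L/(2q)$, and $F^*=0$ elsewhere. Lemma 1 now gives

$$\bar\ell\le\lambda_K+(L^2+1)2^{-g}+2g/M=\lambda_K+o(1).$$

*Converse.* Take any sequence of layered schemes. Each $F_m$ takes even integer values, so $\varphi(F_m/L)\ge\varphi(2/L)F_m^2/4$. By Lemma 1, it suffices to prove

$$\liminf_{M\to\infty}\frac1M\sum_m\int_0^1F_m(t)^2\,dt\ge\frac{2L}q.\tag{7}$$

Write $e(t)=e^{2\pi it}$, and define

$$f(\xi)=\Big|\sum_ye(\xi\,b\cdot y)\Big|^2=\prod_k4\cos^2(\pi\xi b_k),\qquad c_\nu^{(M)}=\frac1M\sum_{m=0}^{M-1}f\Big(\frac\nu{2^{m+1}}\Big).$$

These numbers lie in $[0,L^2]$. Pass to a subsequence that attains the lower limit in (7) and along which $c_\nu^{(M)}\to c_\nu$ for every $\nu\in\mathbb Z$. Clearly $c_0=L^2$ and $c_{-\nu}=c_\nu$. Shifting $m$ by one shows that $c_{2\nu}=c_\nu$. By Parseval's identity and dominated convergence, the left side of (7) equals

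$$\frac8{\pi^2}\sum_{\nu\ge1\text{ odd}}\frac{c_\nu}{\nu^2}=\frac6{\pi^2}\sum_{\nu\ge1}\frac{c_\nu}{\nu^2}.\tag{8}$$

*Step 1: $c_\nu\ge1$ for every $\nu$.* For real $\theta$, put $g_m=|2\cos(\pi\theta/2^{m+1})|$ for $0\le m<M$. If all $g_m\ge1$, their product is at least $1$. Otherwise, let $v$ be the first index with $g_v<1$. Viète's telescoping identity gives

$$\frac{\sqrt3}2<\Big|\sin\frac{\pi\theta}{2^{v+1}}\Big|=\Big|\sin\frac{\pi\theta}{2^M}\Big|\prod_{m=v+1}^{M-1}g_m,$$

and so $\prod_{m\ne v}g_m\ge1/2$.

Apply this to $\theta=\nu b_k$ for each $k$. Delete a set of exactly $K$ indices that contains all the resulting indices $v$. Every factor is at most $2$, so for each $k$ the product over the remaining indices is at least $2^{-K}$. The product of the remaining values $f(\nu/2^{m+1})$ is thus at least $4^{-K^2}$. By the inequality of arithmetic and geometric means,

$$c_\nu^{(M)}\ge\Big(1-\frac KM\Big)4^{-K^2/(M-K)}\longrightarrow1.$$

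*Step 2: a linear constraint.* Let $\psi\ge0$ be a continuous even function of period one with absolutely summable Fourier coefficients. Keeping only the terms $y=y'$, we get

$$\sum_{\nu\in\mathbb Z}\hat\psi(\nu)f\Big(\frac\nu{2^{m+1}}\Big)=\sum_{y,y'}\psi\Big(\frac{b\cdot(y-y')}{2^{m+1}}\Big)\ge L\psi(0).$$

Average over $m$ and pass to the limit. With $d_\nu=c_\nu-1$, this gives

$$\sum_{\nu\in\mathbb Z}\hat\psi(\nu)d_\nu\ge(L-1)\psi(0),\qquad d_\nu\ge0,\qquad d_0=(L-1)q.\tag{9}$$

*Step 3: choice of $\psi$.* Fix $0<\rho<1$, and take the product of a Poisson kernel and a Fejér kernel:

$$\psi(t)=\frac1\Gamma\Big(\sum_{\nu\in\mathbb Z}\rho^{|\nu|}e(\nu t)\Big)\sum_{|j|<q}\Big(1-\frac{|j|}q\Big)e(jt),\qquad\Gamma=\sum_{|j|<q}\Big(1-\frac{|j|}q\Big)\rho^{-j}.$$

Both kernels are even and nonnegative. For $\nu\ge1$,

$$\hat\psi(\nu)=\frac1\Gamma\sum_{|j|<q}\Big(1-\frac{|j|}q\Big)\rho^{|\nu-j|}\le\rho^\nu,$$

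with equality when $\nu\ge q$. The Fejér kernel vanishes at $j/q$ for $0<j<q$, so

$$\psi(0)=\sum_{j=0}^{q-1}\psi(j/q)=q\sum_{l\in\mathbb Z}\hat\psi(lq).$$

Substitute this into (9). The terms at frequency zero cancel, and we obtain

$$\sum_{\nu\ge1}\rho^\nu d_\nu\ge\sum_{\nu\ge1}\hat\psi(\nu)d_\nu\ge(L-1)q\sum_{l\ge1}\rho^{lq}.$$

Put $\rho=e^{-\tau}$, multiply by $\tau$, and integrate over $\tau>0$. This yields $\sum_{\nu\ge1}d_\nu/\nu^2\ge\frac{L-1}q\cdot\frac{\pi^2}6$. Therefore (8) is at least $1+(L-1)/q=2L/q$, which proves (7). ∎

### D. Proof of Theorem 3

The idea is that $Z$ is a linear function of the posterior means of the alleles. Since $Z$ takes many values, these means cannot usually be very close to $1/2$.

For each $z$ in the support of $Z$, consider the pairs $(x,y)\in\{0,1\}^{M+K}$ with $a\cdot x+b\cdot y=z$. Let $r(z)$ be their number. Let $u(z)\in\mathbb Z^M$ and $v(z)\in\mathbb Z^K$ be the sums of their first and second components. Then

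$$r(z)\,z=a\cdot u(z)+b\cdot v(z),$$

so the triple $(r,u,v)$ determines $z$.

Call $z$ *balanced* if $\|u(z)-\frac{r(z)}2\mathbf 1\|_2^2<2M/9$. In that case $r(z)$ is even, since otherwise the squared norm is at least $M/4$. The number of $w\in\mathbb Z^M$ with $\|w\|_2^2<2M/9$ is at most

$$7^{2M/9}\Big(\sum_{j\in\mathbb Z}7^{-j^2}\Big)^M\le(1.542\cdot1.287)^M\le1.99^M.$$

The entries of $v(z)$ lie in $[0:r(z)]$. Hence at most $M(M+1)^K1.99^M$ balanced values have $r(z)\le M$. At most $2^{M+K}/M$ values have $r(z)>M$. So there are $o(2^M)$ balanced values, uniformly over all schemes.

By (1), there is a $y$ for which at least $(1-\epsilon)2^M$ vectors $x$ are decoded correctly. These give distinct values of $Z$. The set $\mathcal G$ of unbalanced values therefore has size at least $(1-\epsilon-o(1))2^M$.

Now $\mathbb P(Z=z)=r(z)2^{-M-K}$ and $\mathbb P(X_m=1\mid Z=z)=u_m(z)/r(z)$. By (3),

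$$\bar\ell\ge\frac2{M\ln2}\sum_{z\in\mathcal G}\frac{r(z)}{2^{M+K}}\cdot\frac{2M/9}{r(z)^2}=\frac4{9\ln2}\,2^{-M-K}\sum_{z\in\mathcal G}\frac1{r(z)}\ge\frac4{9\ln2}\cdot\frac{|\mathcal G|^2}{4^{M+K}}.$$

The last step uses the Cauchy–Schwarz inequality and $\sum_zr(z)=2^{M+K}$. The theorem follows. ∎

### E. Discussion

In any single layer, $2^K$ equally spaced points would make $F_m$ vanish. However, passing to the next lower layer doubles every point, and doubling collapses a regular polygon with an even number of vertices. A polygon with an odd number of vertices is preserved. The optimal scheme of Theorem 2 uses a regular $(2^K+1)$-gon with one vertex missing.

The converse arrives at the same polygon. After division by $L-1$, the constraints (9) are those of the linear programming bound for $L+1$ points on a circle. Step 3 is a direct proof of the case we need of the known sharpness of that bound for regular polygons [10]. Step 1 is what turns a problem about $L$ points into one about $L+1$.

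The scheme of Theorem 2 gives no guarantee to $O(\sqrt M)$ individuals in the outermost layers. When every member must be protected, Theorem 1 or Example 2 should be used. For moderate $K$, Example 2 has the better bound.

## IV. Schemes with General Allele Frequencies

We now fix arbitrary frequencies $p_1,\dots,p_N\in(0,1/2]$ and allow all schemes. The known alleles remain uniform. The next two theorems show that Section III describes the only case in which $K^*$ is bounded in $M$ for every $\beta$.

**Theorem 4.** *Suppose that $p_n=p<1/2$ for all $n$, and fix $\epsilon\in(0,1/2)$. Let $V=p(1-p)\log^2\frac{1-p}p$. As $\beta\to0$, both*

$$\liminf_{M\to\infty}\frac{K^*(M,\epsilon,\beta)}{\sqrt{MV}}\qquad\text{and}\qquad\limsup_{M\to\infty}\frac{K^*(M,\epsilon,\beta)}{\sqrt{MV}}$$

*equal $Q^{-1}(\epsilon)+Q^{-1}(\beta)+o(1)$.*

**Theorem 5.** *Let $p_-$ and $p_+$ be the smallest and largest of the $p_n$. For all $\epsilon,\beta\in(0,1/2)$,*

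$$h(p_+)-h(p_-)-\frac{p_+}{p_-}\beta\le\liminf_{M\to\infty}\frac{K^*}M\le\limsup_{M\to\infty}\frac{K^*}M\le h(p_+)-h(p_-).$$

Subsection IV-A gives one scheme that serves both theorems. Subsection IV-B develops the tool for the converses, and the proofs follow. For a discrete variable $W$, write $\imath(W)=-\log P_W(W)$.

### A. Achievable Scheme and Estimation Rule

We use random modular subset sums as a hash function, an idea from [11]. The leftover hash lemma [12] is needed in the following form. Let $A$ be prime, let $\xi$ be a random binary vector whose point probabilities are at most $\mu$, and let $w$ have independent uniform entries modulo $A$. Averaged over $w$, the total variation distance between the law of $w\cdot\xi\bmod A$ and the uniform law is at most $\frac12\sqrt{A\mu}$.

**Lemma 3.** *Let $R\ge0$, and let $0\le K_1\le2M$ be an integer. For large $M$, there is a scheme with $K=K_1+\lceil2\log M\rceil$ such that, for all $m$ and $n$,*

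$$\mathbb P(\hat{\mathbf x}_n\ne\mathbf x_n)\le\mathbb P(\imath(\mathbf x_n)>R)+M^{-1/2},$$

$$I(X_{m,n};Z_n)\le\mathbb P\big(\imath(\mathbf x_n')<R-K_1+8\log M\big)+9/M,$$

*where $\mathbf x_n'$ is $\mathbf x_n$ with entry $m$ removed.*

*Proof.* Choose a prime $A\in[M2^R,2M2^R]$. Draw the $a_m$ and the first $K_1$ known weights independently and uniformly from $[1:A]$. Give the other $K_2=\lceil2\log M\rceil$ known individuals the weights $A,2A,\dots,2^{K_2-1}A$.

The collector subtracts the known terms. It then searches, among vectors of probability at least $2^{-R}$, for a unique one with the observed sum modulo $A$. There are at most $2^R$ candidates, and each wrong one matches with probability $1/A$. By Markov's inequality, the first bound holds for all $n$ except with probability at most $N/\sqrt M$ over the weights.

Fix $m$ and $n$, and let $G$ be the event $\imath(\mathbf x_n')\ge R-K_1+8\log M$. If $\mathbb P(G)<1/M$, the second bound is trivial. Otherwise, condition on $G$. The vector formed by $\mathbf x_n'$ and the first $K_1$ known alleles then has point probabilities at most $2^{-R}M^{-7}\le2M^{-6}/A$. Let $U$ be its weighted sum. By the leftover hash lemma, $U\bmod A$ is at expected distance at most $M^{-3}$ from uniform. This distance is at most $1/M$ for all such pairs $(m,n)$, except with probability at most $N/M$. For large $M$, fix weights that avoid both exceptional events.

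Write $U=U_0+AU_1$, with $0\le U_0<A$ and $0\le U_1\le3M$. Then

$$Z_n-a_mX_{m,n}=U_0+A(U_1+J),$$

where $J$ is independent of $U$ and uniform on $[0:2^{K_2}-1]$. Removing $U_1$ changes this law by at most $3/M$. Given $G$, the law is thus within $4/M$ of the uniform law on $[0:A2^{K_2}-1]$. A shift by $a_m\le A$ changes that uniform law by at most $M^{-2}$. Hence the laws of $Z_n$ given $G$ and $X_{m,n}=0,1$ are at distance at most $9/M$.

A binary-input channel whose output laws are at distance $\tau$ is a degraded erasure channel with erasure probability $1-\tau$. It therefore carries at most $\tau$ bits. Since $G$ is independent of $X_{m,n}$,

$$I(X_{m,n};Z_n)\le I(X_{m,n};Z_n\mid\mathbf 1_G)\le\mathbb P(G^c)+9/M.\qquad∎$$

### B. Mathematical Model in the Sequencer

Fix a position with frequency $p$, and drop its index. The next lemma shows that the two conditions pull in opposite directions. Reconstruction makes $\imath(Z)$ follow $\imath(\mathbf x)$ to within about $K$ bits, while individual privacy makes $\imath(Z)$ concentrate.

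**Lemma 4.** *Every scheme satisfying (1) has the following properties.*

*(a) $\imath(Z)\le\imath(\mathbf x)+K$.*

*(b) $\mathbb P(\imath(Z)<\imath(\mathbf x)-t)\le\epsilon+2^{-t}$ for every $t>0$.*

*(c) $\operatorname{Var}\imath(Z)\le\dfrac4{p\ln2}\Big(K+\sum_mI(X_m;Z)\Big)$.*

*Proof.* Part (a) follows from $P_Z(a\cdot x+b\cdot y)\ge P_{\mathbf x}(x)2^{-K}$.

For (b), fix $y$. The correctly decoded vectors $x$ give distinct values of $z$. Those among them with $P_{\mathbf x}(x)<2^{-t}P_Z(z)$ therefore have total probability at most $2^{-t}$. Average over $y$ and add the error probability.

For (c), let $\xi$ be one of the $M+K$ alleles, with weight $c$ and mean $\mu\in\{p,1/2\}$. Let $g$ be the law of $Z-c\xi$, and put

$$\mathsf H=\sum_w\big(\sqrt{g(w+c)}-\sqrt{g(w)}\big)^2.$$

Relative entropy in nats is at least the squared $\ell^2$ distance between the square roots of the two laws. Apply this to each conditional law of $Z$ given $\xi$ and to $P_Z$, and use $(1-\mu)x^2+\mu x'^2\ge\mu(1-\mu)(x-x')^2$. We obtain

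$$I(\xi;Z)\ln2\ge\mu(1-\mu)\mathsf H.\tag{10}$$

Next, $P_Z(w)=(1-\mu)g(w)+\mu g(w-c)$, so $g(w)\le\min\{P_Z(w),P_Z(w+c)\}/\mu$. For positive $u$ and $v$, the inequality $\ln x\le x-1$ gives $\min\{u,v\}\ln^2(u/v)\le4(\sqrt u-\sqrt v)^2$. Hence

$$\sum_{w:\,g(w)>0}g(w)\ln^2\frac{P_Z(w+c)}{P_Z(w)}\le\frac4\mu\sum_w\big(\sqrt{P_Z(w+c)}-\sqrt{P_Z(w)}\big)^2\le\frac4\mu\mathsf H.\tag{11}$$

The last step is data processing for the Hellinger distance.

The expected variance of $\imath(Z)$, given all alleles other than $\xi$, is $\mu(1-\mu)/\ln^22$ times the left side of (11). By (10), it is at most $4I(\xi;Z)/(p\ln2)$. The Efron–Stein inequality [13] bounds the variance of a function of independent variables by the sum of these expected conditional variances. Summing and using $I(Y_k;Z)\le1$ proves (c). ∎

### C. Proof of Theorem 4

Put $\sigma=\sqrt{MV}$, and fix $\delta>0$. By the central limit theorem, $(\imath(\mathbf x)-Mh(p))/\sigma$ converges to a standard normal variable. The same holds with one entry of $\mathbf x$ removed. Apply Lemma 3 with

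$$R=Mh(p)+\sigma\big(Q^{-1}(\epsilon)+\delta\big),\qquad K_1=\big\lceil\sigma\big(Q^{-1}(\epsilon)+Q^{-1}(\beta)+2\delta\big)\big\rceil.$$

Conditions (1) and (2) then hold for large $M$. Since $\delta$ is arbitrary,

$$\limsup_{M\to\infty}K^*/\sigma\le Q^{-1}(\epsilon)+Q^{-1}(\beta).$$

For the converse, put $\gamma=5\beta/(pV\delta^2\ln2)$, and let $\beta$ be small enough that $\epsilon+\gamma<1$. Take a scheme with $K=K^*$, which is $O(\sqrt M)$ by the first part. For large $M$, Lemma 4(c) and Chebyshev's inequality give

$$\mathbb P\big(|\imath(Z)-H(Z)|>\delta\sigma\big)\le\gamma.$$

Combine this with parts (a) and (b) of Lemma 4, taking $t=\log M$:

$$\mathbb P\big(\imath(\mathbf x)<H(Z)-K-\delta\sigma\big)\le\gamma,$$

$$\mathbb P\big(\imath(\mathbf x)>H(Z)+\delta\sigma+\log M\big)\le\epsilon+\gamma+1/M.$$

By the central limit theorem,

$$H(Z)-K-\delta\sigma\le Mh(p)-\sigma\big(Q^{-1}(\gamma)-o(1)\big),$$

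$$H(Z)+\delta\sigma\ge Mh(p)+\sigma\big(Q^{-1}(\epsilon+\gamma)-o(1)\big).$$

Subtracting gives

$$\liminf_{M\to\infty}K^*/\sigma\ge Q^{-1}(\epsilon+\gamma)+Q^{-1}(\gamma)-2\delta.$$

Now $\gamma$ is a fixed multiple of $\beta$, so $Q^{-1}(\gamma)-Q^{-1}(\beta)\to0$ as $\beta\to0$. Letting $\beta\to0$ and then $\delta\to0$ completes the proof. ∎

### D. Proof of Theorem 5

For small $\delta>0$, apply Lemma 3 with

$$R=M(h(p_+)+\delta),\qquad K_1=\lceil M(h(p_+)-h(p_-)+2\delta)\rceil.$$

By the law of large numbers, both bounds in the lemma tend to zero at every position. This proves the upper bound.

For the converse, take a scheme satisfying (1) and (2). Let $Z$ be the sum at a position with frequency $p_-$, and let $X_m$ be the unknown alleles there. Let $S=\sum a_m\tilde X_m$, where the $\tilde X_m\sim\mathrm{Ber}(p_+)$ are independent of each other and of that position.

By (1) at a position with frequency $p_+$, the vector $(\tilde X_m)$ can be decoded from $S$ with error probability at most $\epsilon$. Apply Lemma 4 to $S$, with no known individuals. Part (b) shows that $\imath(S)\ge\imath((\tilde X_m))-2$ with probability at least $1/4$. Both sides have variance $O(M)$, the left one by part (c). Chebyshev's inequality gives

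$$H(S)\ge Mh(p_+)-O(\sqrt M).$$

We now add the terms of $S$ to $Z$ one at a time, as in the Kaimanovich–Vershik inequality [14]. With $S_m=\sum_{j<m}a_j\tilde X_j$,

$$H(Z+S_{m+1})-H(Z+S_m)=I(\tilde X_m;Z+S_{m+1})\le I(\tilde X_m;Z-a_mX_m+a_m\tilde X_m),$$

because $a_mX_m+S_m$ is independent added noise. The last expression is the information carried by the channel $X_m\to Z$ when its input has mean $p_+$ instead of $p_-$. This information is concave in the input mean and vanishes at zero. It is therefore at most $(p_+/p_-)\beta$. Summing over $m$,

$$H(S)\le H(Z+S)\le H(Z)+M\frac{p_+}{p_-}\beta\le Mh(p_-)+K+M\frac{p_+}{p_-}\beta.$$

The two bounds on $H(S)$ prove the theorem. ∎

### E. Discussion

In both theorems, the known individuals pay for the spread of $\imath(\mathbf x_n)$. The weights must separate the less likely allele vectors, and the known alleles supply the randomness that the more likely ones lack. The spread is linear in $M$ when frequencies differ, and of order $\sqrt M$ at a single biased frequency. The expression in Theorem 4 has the form of the second-order gap between source coding and randomness extraction [15]. Lemma 4(c) shows that this gap must be paid even though (2) protects only one allele at a time. At frequency $1/2$ the spread vanishes, and only the arithmetic cost found in Section III remains.

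**Remark 1.** Condition (2) does not hide relations between individuals. A sequencer that already knows some of the unknown genomes may learn more about the others, and the results do not cover pools of relatives.

**Remark 2.** The saving is in the number of known individuals. As in [2], the coverage depths of our schemes are exponential in $M$ and are assumed to be set exactly.

## V. Conclusion and Future Steps

We studied the number of known individuals needed to protect each member of a sequencing pool, with independent SNPs and uniform known alleles. For small fixed leakage and error probability, this number is bounded, of order $\sqrt M$, or of order $M$, according to the allele frequencies. In the bounded case, everyone can be protected almost as well as a person sequenced alone, and the average member quadratically better.

Two questions about non-layered schemes remain at frequency $1/2$. The first is whether $\lambda_K$ is optimal among all schemes with exact reconstruction, where Theorem 3 leaves a factor of at most $9/4$. The second is whether, for large $M$, the worst-protected individual can leak much less than $2^{-K}$. Our bounds place that optimum between the orders $4^{-K}$ and $K^72^{-K}$. It would also be useful to find the cost of protecting every group of a given size.
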